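# Global Guarantees for Convex Constraint Selection via a Spectral Condition on the Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing a convex function over a convex set in $\mathbb{R}^n$ while violating few of $m$ convex soft constraints. We give a deterministic spectral condition on the constraint gradients under which a polynomial-time algorithm competes with the global optimum, for every objective, hard constraint set and threshold vector.

The condition holds with high probability for arbitrary convex constraints whose gradients stay within distance $\rho$ of the rows of a matrix with independent standardized sub-Gaussian entries, which may be discrete. Up to any prescribed tolerance, the algorithm then matches the best objective value attainable with $k$ violations and incurs $O(n+k\rho^2+k\ln(em/k))$ violations. We also treat log-concave rows, and arbitrary deterministic rows through a computable fourth-moment parameter.

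The terms $n$ and $k\ln(em/k)$ are necessary for convex approximations. The term $k\rho^2$ is necessary, up to a logarithm, for every algorithm that makes polynomially many separation queries.

## 1 Introduction

This paper concerns global solutions of the cardinality minimization problem (CMP)

$$\min_{\mathbf{x}\in\mathcal{X}}\ f_0(\mathbf{x})+\lambda N_0(\mathbf{x}),\qquad N_\delta(\mathbf{x}):=\big|\{i\in[m]: f_i(\mathbf{x})>\tau_i+\delta\}\big|. \tag{1}$$

The functions $f_0,\dots,f_m$ are convex, $\lambda>0$, and the compact convex set $\mathcal{X}\subset\mathbb{R}^n$ describes the hard constraints. The inequalities $f_i(\mathbf{x})\le\tau_i$ are soft. We approach (1) through its budgeted form

$$f^*(k):=\min_{\mathbf{x}\in\mathcal{Z}_k} f_0(\mathbf{x}),\qquad \mathcal{Z}_k:=\{\mathbf{x}\in\mathcal{X}: N_0(\mathbf{x})\le k\}, \tag{2}$$

where $f^*(k)=\infty$ if $\mathcal{Z}_k$ is empty.

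Ahn, Gangammanavar and Troxell [2] replace (1) by difference-of-convex (DC) programs and give conditions under which their local solutions are local minimizers of (1). A local minimizer can be far from optimal. In §4.1 it violates a quarter of the constraints although one violation suffices. Global guarantees are weak even for linear constraints. The minimum number of violations can be approximated within a factor $n+1$, but within no constant factor unless P = NP [4]. For equations, random sampling saves a logarithm [6].

Much more is known for linear *equations* with a well-behaved matrix. Candès and Tao [8] showed that, under a restricted isometry property, $\ell_1$ minimization finds the solution with fewest violations whenever that number is small enough. Their condition concerns only the matrix and holds for all right-hand sides at once. For inequalities, $\ell_1$ minimization fails even with random matrices (§4.1). We seek a theorem of the same kind for (1), with a different algorithm.

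The closest results come from learning halfspaces with adversarial labels. That problem is essentially the case of (2) with homogeneous linear constraints, no objective and no prescribed hard constraints. Constant-factor guarantees are known for isotropic log-concave rows [5]. Discrete rows are harder because they lack anti-concentration. For random sign vectors, the first fully polynomial algorithm [9] has error $\mathrm{opt}^{c}$ for a small constant $c$, and the recent preprint [17] reaches near-optimal error. We claim no novelty for that special case. Our theorem allows nonlinear constraints, arbitrary thresholds, objectives and hard constraints, and it requires no distribution.

### 1.1 Motivating application

In a scenario model of portfolio selection, scenario $i$ produces a loss $\mathbf{a}_i^\top\mathbf{x}+h_i(\mathbf{x})$, where $h_i$ is a convex cost. The loss should stay below a limit $\tau_i$ in all but a few scenarios. One may be willing to model the vectors $\mathbf{a}_i$ as random. However, the costs, limits and side conditions can depend on those vectors in complicated ways, and are often revised after the data have been seen. A useful guarantee must therefore hold for all such choices simultaneously.

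### 1.2 Contribution

We make three contributions.

1. *A deterministic global guarantee.* Suppose that any $k$ suitably scaled gradients have small operator norm, and that any $t$ of them are well spread in all but fewer than $t/(32k)$ directions. Then every point of $\operatorname{conv}\mathcal{Z}_k$ violates fewer than $2t$ constraints. Moreover, if $\mathcal{Z}_k\neq\emptyset$, we compute $\hat{\mathbf{x}}\in\mathcal{X}$ with $f_0(\hat{\mathbf{x}})\le f^*(k)+\delta$ and $N_\delta(\hat{\mathbf{x}})<2t$. The running time is polynomial in the problem size and $\ln(1/\delta)$ (Theorem 2.4).

2. *Classes that satisfy the condition.* We obtain the bounds below. The functions $h_i$ and $\varphi_i$ are arbitrary convex functions. The bounds for random data hold with high probability, and all other data may be chosen after the random data.

| Constraint function | Assumption | Violations |
|---|---|---|
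| $\mathbf{a}_i^\top\mathbf{x}+h_i(\mathbf{x})$, $h_i$ $\rho$-Lipschitz | independent standardized sub-Gaussian entries | $O(n+k\rho^2+k\ln\frac{em}{k})$ |
| $\varphi_i(A_i\mathbf{x})$, $A_i\in\mathbb{R}^{p\times n}$ | the same | $O(n+kp+k\ln\frac{em}{k})$ |
| $\varphi_i(\mathbf{a}_i^\top\mathbf{x})$ | i.i.d. isotropic log-concave rows, $m\le e^{\sqrt n}$ | $O(n\ln m+k\ln^2m)$ |
| $\varphi_i(\mathbf{a}_i^\top\mathbf{x})$ | any rows, with $\kappa$ computed from (8) | $O(\kappa\sqrt{km})$ |

3. *Lower bounds.* For random sign matrices, $n+k\ln(em/k)$ is the correct order for convex approximations (Proposition 4.1). No algorithm with $Q$ separation queries improves the factor $\rho^2$ by more than $O(\ln Q)$ (Proposition 4.2). For Gaussian matrices, removing the logarithm in polynomial time would solve a planted sparse vector problem in a range that is believed to be hard (Proposition 4.3).

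Our main tool is a reweighting of the violated constraints. It is a truncated form of Forster's radial isotropic position [12], which has been used against outliers in [11, 14] and is related to the outlier removal of [7]. Cutting planes built from averages of noisy constraints appear in [10]. Forster's normalization treats all $n$ directions, which costs a factor $n$ here. Ours treats only the few directions in which the gradients are degenerate.

### 1.3 Notation

We write $[m]=\{1,\dots,m\}$ and $z_+=\max\{z,0\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The restriction of a vector $\mathbf{z}$ to an index set $J$ is $\mathbf{z}_J$. An *$(n,d)$-frame* is an $n\times d$ matrix with orthonormal columns.

### 1.4 Organization

The condition and the algorithm appear in §2. We verify the condition in §3, prove the lower bounds in §4, and conclude in §5.

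## 2 A Tractable Global Approximation

We use the oracle model of convex optimization. The set $\mathcal{X}$ has a separation oracle and a known affine hull. Within that hull, it contains a ball of radius $R_0$ and lies in a given ball of radius $R$. The functions $f_0,\dots,f_m$ are convex on $\mathbb{R}^n$ and $G$-Lipschitz on $\mathcal{X}$, and oracles return their values and subgradients.

For $i\in[m]$, the subgradient of $f_i$ is returned as a product $c\,\mathbf{a}$, where $0\le c\le G$ and $\mathbf{a}$ belongs to a fixed set $\mathcal{N}_i$. We call the elements of $\mathcal{N}_i$ *normals*. For example, if $f_i(\mathbf{x})=\varphi_i(\mathbf{a}_i^\top\mathbf{x})$, we take $\mathcal{N}_i=\{\pm\mathbf{a}_i\}$. Running time counts oracle calls, real arithmetic operations and symmetric eigendecompositions.

Let $k,t$ be positive integers and let $K\ge1$ satisfy

$$t>32kK. \tag{3}$$

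We assume the following for every choice of normals $\mathbf{a}_i\in\mathcal{N}_i$.

(A1) For every $S\subseteq[m]$ with $|S|=k$, all eigenvalues of $\sum_{i\in S}\mathbf{a}_i\mathbf{a}_i^\top$ are at most $\beta/8$.

(A2) For every $T\subseteq[m]$ with $|T|=t$, at most $K$ eigenvalues of $\sum_{i\in T}\mathbf{a}_i\mathbf{a}_i^\top$ are less than $\beta$.

The algorithm is given $k,t,K$ and the level $\beta>0$. By rescaling the normals and adjusting $G$, we take $\beta=1$ in this section. In all our applications $\beta\le m$.

Assumption (A2) says nothing about the $K$ exceptional eigenvalues. They may vanish, and their eigenvectors may depend on $T$ and on the normals. This freedom is what admits discrete matrices and nonlinear constraints.

### 2.1 Reweighting approach

Fix normals $\mathbf{a}_1,\dots,\mathbf{a}_{2t}$ of $2t$ distinct constraints, and let $\omega\in(0,1)$. For positive weights $\mathbf{w}$, consider the spectral decomposition

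$$\Sigma=\omega I+\sum_{i=1}^{2t}w_i\mathbf{a}_i\mathbf{a}_i^\top=\sum_{j=1}^n\sigma_j\mathbf{u}_j\mathbf{u}_j^\top,$$

and define

$$M=\sum_{j=1}^n(\sigma_j^{-1}-1)_+\,\mathbf{u}_j\mathbf{u}_j^\top,\qquad \ell_i=w_i\,\mathbf{a}_i^\top M\mathbf{a}_i .$$

Thus $\ell_i$ measures the influence of constraint $i$ in the directions where $\Sigma$ is small. Starting from $\mathbf{w}=\mathbf{1}$, repeat the following, recomputing $M$ after each update.

1. If some $i$ has $w_i<1$ and $\ell_i<K/t$, double one such $w_i$.
2. Otherwise, if some $i$ has $\ell_i>4K/t$, halve one such $w_i$.
3. Otherwise, stop.

**Lemma 2.1.** *Under (A2), the procedure stops after at most $2t\ln(1/\omega)$ updates. At termination, all weights lie in $(0,1]$, at least $t$ of them equal $1$, and $\ell_i\le4K/t$ for all $i$.*

*Proof.* The weights always belong to $\{1,\frac12,\frac14,\dots\}$. We first show by induction that at least $t$ of them equal $1$. While this holds, (A2) implies that $\Sigma$ has at most $K$ eigenvalues below $1$. Hence

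$$\sum_i\ell_i\le\operatorname{tr}(M\Sigma)=\sum_j(1-\sigma_j)_+<K. \tag{4}$$

Doubling preserves the claim. Just before a halving, every index with $w_i<1$ has $\ell_i\ge K/t$. By (4) there are fewer than $t$ such indices, so there are at most $t$ afterwards.

To count updates, let $\psi(\sigma)=\sigma-1-\ln\sigma$ on $(0,1]$ and $\psi(\sigma)=0$ on $[1,\infty)$. This function is convex and differentiable, with $\psi'(\sigma)=-(\sigma^{-1}-1)_+$. Therefore $\operatorname{tr}\psi(\Sigma)$ is convex on positive definite matrices and has gradient $-M$. Replacing $w_i$ by $w_i+\Delta$ changes it by at least $-\Delta\,\mathbf{a}_i^\top M\mathbf{a}_i$. Set

$$\Psi(\mathbf{w})=\operatorname{tr}\psi(\Sigma)+\frac{3K}{2t}\sum_i\log_2w_i .$$

A doubling increases $\Psi$ by at least $\frac{3K}{2t}-\ell_i>\frac{K}{2t}$. A halving increases it by at least $\frac{\ell_i}{2}-\frac{3K}{2t}>\frac{K}{2t}$.

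Initially $\Psi\ge0$. Throughout, $\Psi\le K\ln(1/\omega)$, because at most $K$ eigenvalues are below $1$ and all are at least $\omega$. This bounds the number of updates. The bound on $\ell_i$ is the stopping rule. □

The next result shows that one vector has a positive inner product with every direction on which most of the normals are positive. Its last step is the usual passage from $\ell_2$ to $\ell_1$ in compressed sensing.

**Lemma 2.2.** *Assume (A1), (A2) and (3). Let $\mathbf{w}$ be the final weights and put $\mathbf{g}=\sum_i\sqrt{w_i}\,\mathbf{a}_i$. If $\mathbf{v}\ne0$ satisfies $\mathbf{a}_i^\top\mathbf{v}\ge\sqrt\omega\|\mathbf{v}\|$ for all but at most $k$ indices $i\in[2t]$, then $\mathbf{g}^\top\mathbf{v}>0$.*

*Proof.* Let $z_i=\sqrt{w_i}\,\mathbf{a}_i^\top\mathbf{v}$. Since $t>k$, some index with $w_i=1$ satisfies the hypothesis. Thus $\|\mathbf{z}\|^2\ge\omega\|\mathbf{v}\|^2>0$.

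The eigenvalues of $(I+M)^{-1}$ are $\min\{\sigma_j,1\}$, so $(I+M)^{-1}\preceq\Sigma$. With $\mathbf{u}=(I+M)^{-1}\mathbf{v}$ we obtain

$$\|\mathbf{u}\|^2+\mathbf{u}^\top M\mathbf{u}=\mathbf{v}^\top(I+M)^{-1}\mathbf{v}\le\omega\|\mathbf{v}\|^2+\|\mathbf{z}\|^2\le2\|\mathbf{z}\|^2. \tag{5}$$

Let $J$ index $k$ entries of $\mathbf{z}$ of largest magnitude, and write

$$z_i=\sqrt{w_i}\,\mathbf{a}_i^\top\mathbf{u}+\sqrt{w_i}\,\mathbf{a}_i^\top M\mathbf{u}.$$

By (A1), the first terms have Euclidean norm at most $\|\mathbf{u}\|/\sqrt8$ on $J$. By Cauchy–Schwarz, each second term has magnitude at most $(\ell_i\,\mathbf{u}^\top M\mathbf{u})^{1/2}$. Lemma 2.1, (5) and (3) now give

$$\|\mathbf{z}_J\|^2\le\left(\frac{\|\mathbf{u}\|}{\sqrt8}+\sqrt{\frac{4kK}{t}\,\mathbf{u}^\top M\mathbf{u}}\right)^2\le\left(\frac18+\frac{4kK}{t}\right)2\|\mathbf{z}\|^2<\frac12\|\mathbf{z}\|^2 .$$

With $\theta=\min_{i\in J}|z_i|$, it follows that

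$$\theta\|\mathbf{z}_J\|_1\le\|\mathbf{z}_J\|^2<\|\mathbf{z}_{J^c}\|^2\le\theta\|\mathbf{z}_{J^c}\|_1 .$$

Hence $\|\mathbf{z}_J\|_1<\|\mathbf{z}_{J^c}\|_1$. At most $k$ entries of $\mathbf{z}$ are negative, so $\mathbf{g}^\top\mathbf{v}=\sum_iz_i\ge\|\mathbf{z}\|_1-2\|\mathbf{z}_J\|_1>0$. □

### 2.2 Cutting-plane approach

Fix a tolerance $0<\delta\le GR$ and put $\mu=\delta/(4GR)$. A point with many violations can now be separated from all points with few violations, whichever constraints those points violate.

**Proposition 2.3.** *Assume (A1), (A2) and (3). Given $\mathbf{x}\in\mathcal{X}$ with $N_\delta(\mathbf{x})\ge2t$, at most $4t\ln(1/\mu)$ weight updates produce a vector $\mathbf{g}$ such that*

$$\mathbf{g}^\top(\mathbf{x}-\mathbf{x}')>0\quad\text{for all }\mathbf{x}'\in\mathcal{X}\text{ with }N_{\delta/2}(\mathbf{x}')\le k .$$

*Proof.* Select $2t$ constraints that $\mathbf{x}$ violates by more than $\delta$, with subgradients $c_i\mathbf{a}_i$ at $\mathbf{x}$. Reweight their normals with $\omega=\mu^2$. Let $\mathbf{v}=\mathbf{x}-\mathbf{x}'$. For all but at most $k$ selected indices, convexity gives

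$$c_i\,\mathbf{a}_i^\top\mathbf{v}\ge f_i(\mathbf{x})-f_i(\mathbf{x}')>\delta/2 .$$

In particular $\mathbf{v}\ne0$. For these indices, $\mathbf{a}_i^\top\mathbf{v}>\delta/(2G)\ge\mu\|\mathbf{v}\|$, since $\|\mathbf{v}\|\le2R$. Apply Lemma 2.2. □

**Theorem 2.4.** *Assume (A1), (A2) and (3). The following hold for every $f_0$, $\mathcal{X}$ and $\boldsymbol\tau$.*

*(i) Every $\mathbf{x}\in\operatorname{conv}\mathcal{Z}_k$ satisfies $N_0(\mathbf{x})<2t$.*

*(ii) A deterministic algorithm either correctly reports that $\mathcal{Z}_k=\emptyset$ or returns $\hat{\mathbf{x}}\in\mathcal{X}$ with*

$$f_0(\hat{\mathbf{x}})\le f^*(k)+\delta,\qquad N_\delta(\hat{\mathbf{x}})<2t .$$

*Its running time is polynomial in $m$, $n$, $\ln(R/R_0)$ and $\ln(GR/\delta)$.*

*Proof.* (i) If $N_0(\mathbf{x})\ge2t$, then $N_\delta(\mathbf{x})\ge2t$ for small $\delta$. Proposition 2.3 gives $\mathbf{g}^\top\mathbf{x}>\mathbf{g}^\top\mathbf{x}'$ for all $\mathbf{x}'\in\mathcal{Z}_k$. Hence $\mathbf{x}\notin\operatorname{conv}\mathcal{Z}_k$.

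(ii) Run the central-cut ellipsoid method [13] in the affine hull of $\mathcal{X}$, starting from the ball of radius $R$, for $\lfloor2n(n+1)\ln(R/(\mu R_0))\rfloor+1$ iterations. At a center $\mathbf{x}$, choose the cut as follows.

- If $\mathbf{x}\notin\mathcal{X}$, use the separation oracle.
- If $\mathbf{x}\in\mathcal{X}$ and $N_\delta(\mathbf{x})\ge2t$, use Proposition 2.3.
- Otherwise, record $\mathbf{x}$ and use a subgradient of $f_0$.

Stop early if the cut is constant on the affine hull. Return the recorded point with least objective value, or report emptiness if no point was recorded.

Either answer is correct when $\mathcal{Z}_k$ is empty. Otherwise, let $\mathbf{x}^*$ solve (2) and set $\mathcal{Y}=(1-\mu)\mathbf{x}^*+\mu\mathcal{X}\subseteq\mathcal{X}$. Each $\mathbf{y}\in\mathcal{Y}$ is within $\delta/(2G)$ of $\mathbf{x}^*$, so $N_{\delta/2}(\mathbf{y})\le k$ and $f_0(\mathbf{y})\le f^*(k)+\delta/2$. Cuts of the first two kinds are therefore nonconstant and retain all of $\mathcal{Y}$. An early stop can occur only at a recorded point that minimizes $f_0$ over $\mathcal{X}$.

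If there is no early stop, each iteration multiplies the volume by at most $e^{-1/(2n+2)}$. Since $\mathcal{Y}$ contains a ball of radius $\mu R_0$, some $\mathbf{y}\in\mathcal{Y}$ is eventually removed. This happens at a recorded point $\mathbf{x}$, and then $f_0(\mathbf{x})\le f_0(\mathbf{y})$. □

*Remark 2.1.* If $2t>m$, both conclusions hold without (A1) and (A2). We therefore assume $2t\le m$ whenever we verify the condition.

*Remark 2.2.* Every instance satisfies the condition with $K=n$ and $t=32kn+1$, once the normals are scaled to length at most $(8k)^{-1/2}$. Thus Theorem 2.4 contains the classical factor $O(n)$. In general, the number $K$ of degenerate directions takes the place of the dimension.

## 3 Classes of Constraints that Satisfy the Condition

### 3.1 Semi-random convex constraints

Let $A_1,\dots,A_m$ be $p\times n$ matrices whose entries are independent, with mean $0$, variance $1$ and sub-Gaussian norm at most $\gamma$. Gaussian entries and random signs are examples. Constants in this subsection depend only on $\gamma$. For $\rho\ge0$, consider

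$$\mathcal{N}_i=\{A_i^\top\mathbf{y}+\mathbf{e}:\ \|\mathbf{y}\|=1,\ \|\mathbf{e}\|\le\rho\}. \tag{6}$$

With $\rho=0$, this covers $f_i(\mathbf{x})=\varphi_i(A_i\mathbf{x})$, including two-tailed constraints and quadratic constraints $\|A_i\mathbf{x}-\mathbf{b}_i\|^2\le\tau_i$. With $p=1$, it covers $f_i(\mathbf{x})=\mathbf{a}_i^\top\mathbf{x}+h_i(\mathbf{x})$ for any convex $h_i$ that is $\rho$-Lipschitz on $\mathbb{R}^n$.

For $T\subseteq[m]$, vectors $\mathbf{y}=(\mathbf{y}_i)_{i\in T}$ and $U\in\mathbb{R}^{n\times d}$, define

$$\Phi_T(\mathbf{y},U)=\Big(\sum_{i\in T}\|U^\top A_i^\top\mathbf{y}_i\|^2\Big)^{1/2}.$$

**Lemma 3.1.** *With probability at least $1-e^{-n}$, for all $j\in[m]$, $d\in[n]$, sets $T$ of size $j$, unit vectors $\mathbf{y}_i$ and $(n,d)$-frames $U$,*

$$\big|\Phi_T(\mathbf{y},U)-\sqrt{jd}\big|\le\tfrac18\sqrt{jd}+C_1\sqrt{nd+jp+j\ln(em/j)} . \tag{7}$$

*Proof.* Fix $j,d$ and let $E=nd+jp+j\ln(em/j)$. For fixed $T,\mathbf{y},U$, we have $\Phi_T=\|W\boldsymbol\xi\|$, where $\boldsymbol\xi$ lists the random entries and $W$ has $jd$ orthonormal rows. For such a matrix, [18, Theorem 2.1] states that

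$$\mathbb{P}\big(\big|\|W\boldsymbol\xi\|-\sqrt{jd}\big|>u\big)\le2e^{-c_0u^2}.$$

Take a $\frac1{100}$-net of the tuples of unit vectors in the norm $\max_i\|\mathbf{y}_i\|$, and one of the frames in the operator norm. The volume bound gives sizes at most $201^{pj}$ and $201^{nd}$. Including the choice of $T$, there are at most $e^{6E}$ triples. With $c_0u^2=9E$, all of them have deviation at most $u$, except with probability $2e^{-3E}$. These probabilities sum to at most $e^{-n}$ over all $j$ and $d$.

Fix $T$, and let $\Phi^*$ be the maximum of $\Phi_T$ over unit vectors and frames. The function $\Phi_T$ is a seminorm in each argument. The unit balls of the two norms are the convex hulls of the tuples of unit vectors and of the frames, respectively. Hence moving both arguments to the nets changes $\Phi_T$ by at most $\Phi^*/50$. It follows that $\Phi^*\le\frac{50}{49}(\sqrt{jd}+u)$, and that every deviation is at most $u+(\sqrt{jd}+u)/49$. This implies (7). □

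**Theorem 3.2.** *With probability at least $1-e^{-n}$, the following holds simultaneously for every $k\in[m]$, every $\rho\ge0$ and every instance with normals of the form (6). The conclusions of Theorem 2.4 hold with*

$$t=\Big\lceil C\Big(n+k\big(p+\rho^2+\ln\tfrac{em}{k}\big)\Big)\Big\rceil .$$

*Proof.* Assume (7). Let $L=p+\rho^2+\ln(em/k)$, $K=\lceil C_3L\rceil$ and $\beta=t/16$. We choose $C_3$ first and then $C\ge C_3$. Write the normals as $\mathbf{a}_i=A_i^\top\mathbf{y}_i+\mathbf{e}_i$.

For (A1), apply (7) with $j=k$ and $d=1$. The vectors $\mathbf{e}_i$ add at most $\rho\sqrt k$ to the operator norm of any $k$ normals. The largest eigenvalue in (A1) is therefore at most $C_2(n+kL)$. This is at most $\beta/8$ when $C\ge128C_2$.

Suppose (A2) fails for a set $T$. Then $K<n$, and there is an $(n,K)$-frame $U$ of eigenvectors with

$$\Big(\sum_{i\in T}\|U^\top\mathbf{a}_i\|^2\Big)^{1/2}<\tfrac14\sqrt{tK}.$$

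By (7), the triangle inequality and $t\ge k$, the left side is at least

$$\tfrac78\sqrt{tK}-C_1\sqrt{nK+tL}-\rho\sqrt t\ \ge\ \sqrt{tK}\left(\tfrac78-C_1\sqrt{2/C_3}-\sqrt{1/C_3}\right).$$

This is a contradiction for large $C_3$. Finally, (3) holds when $C>64C_3$. □

Running the algorithm for each $k\in[m]$ and keeping the best output gives a guarantee for the CMP itself.

**Corollary 3.3.** *On the event of Theorem 3.2, one can compute in polynomial time a point $\hat{\mathbf{x}}\in\mathcal{X}$ such that, for every $\mathbf{x}\in\mathcal{X}$ and $k=\max\{N_0(\mathbf{x}),1\}$,*

$$f_0(\hat{\mathbf{x}})+\lambda N_\delta(\hat{\mathbf{x}})\le f_0(\mathbf{x})+C'\lambda\Big(n+k\big(p+\rho^2+\ln\tfrac{em}{k}\big)\Big)+\delta .$$

*Remark 3.1.* The theorem tolerates two further departures from randomness.

- An adversary may keep any subset of the $m$ constraints, because (A1) and (A2) pass to subsets. The running time depends only on the constraints kept.
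- In a linear system, $r$ known columns may be arbitrary. Rescale those variables so that their coefficients have norm at most $1$ in each row. Each row is then within $\sqrt r+1$ of a row with random signs in those columns. The bound becomes $O(n+kr+k\ln(em/k))$.

### 3.2 Log-concave rows

Independence within a row is not needed. We use two published facts about isotropic log-concave vectors.

- If $\mathbf{a}_1,\dots,\mathbf{a}_m\in\mathbb{R}^n$ are i.i.d. and $m\le e^{\sqrt n}$, then with probability at least $1-e^{-c\sqrt n}$, for all $k$, any $k$ of them form a matrix of norm at most $C_4(\sqrt n+\sqrt k\ln(2m/k))$ [1, Theorem 3.6].
- An isotropic log-concave density on $\mathbb{R}^d$ is bounded by $C_5^d$. This is the functional form of the slicing theorem [15].

**Theorem 3.4.** *Let $\mathbf{a}_1,\dots,\mathbf{a}_m$ be i.i.d., isotropic and log-concave, with $3\le m\le e^{\sqrt n}$. With probability at least $1-2e^{-c\sqrt n}$, the conclusions of Theorem 2.4 hold for all $k\in[m]$ and all instances with $f_i(\mathbf{x})=\varphi_i(\mathbf{a}_i^\top\mathbf{x})$, where $t=\lceil C(n+k\ln m)\ln m\rceil$. The constants are absolute.*

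*Proof.* Put $K=\lceil2\ln m\rceil$ and $\beta=\theta t/8$, where $\theta>0$ is a small absolute constant. For large $C$, condition (3) holds, and the first fact gives (A1). It also gives $\max_i\|\mathbf{a}_i\|\le3C_4\sqrt n$. For (A2) we may assume $K<n$.

For a fixed $(n,K)$-frame $U$, the vector $U^\top\mathbf{a}_i$ is isotropic and log-concave. The second fact gives

$$\mathbb{P}\big(\|U^\top\mathbf{a}_i\|^2\le\theta K\big)\le C_5^K(2\pi e\theta)^{K/2}\le e^{-K}.$$

The probability that this happens for at least $t/2$ indices is at most $(me^{-K})^{t/2}\le e^{-Kt/4}$.

Take a net of frames with radius $\sqrt\theta/(6C_4\sqrt n)$ in the operator norm. Since $n\le t\le m$, its size is $e^{O(nK\ln m)}\le e^{Kt/8}$. A union bound over the net and over $k$ has failure probability at most $e^{-n}$.

Moving a frame to the net changes each $\|U^\top\mathbf{a}_i\|$ by at most $\sqrt\theta/2$. Consequently, for every frame and every $T$ of size $t$, more than $t/2$ indices of $T$ satisfy $\|U^\top\mathbf{a}_i\|^2\ge\theta K/4$. Thus $\sum_{i\in T}\|U^\top\mathbf{a}_i\|^2\ge K\beta$, which proves (A2). □

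### 3.3 The special case of deterministic rows

Let $f_i(\mathbf{x})=\varphi_i(\mathbf{a}_i^\top\mathbf{x})$, where the rows $\mathbf{a}_i$ are arbitrary and span $\mathbb{R}^n$. (Otherwise, perform the reweighting in their span.) Change variables so that $\frac1m\sum_i\mathbf{a}_i\mathbf{a}_i^\top=I$. Let $\kappa\ge1$ be the least number such that

$$\frac1m\sum_{i=1}^m\big(\mathbf{a}_i^\top H\mathbf{a}_i-\operatorname{tr}H\big)^2\le\kappa^2\|H\|_F^2\quad\text{for all symmetric }H. \tag{8}$$

The left side is a quadratic form in $H$, so one eigenvalue computation yields $\kappa$.

**Theorem 3.5.** *For every such instance and every $k\in[m]$, the conclusions of Theorem 2.4 hold with $t=\lceil32\kappa\sqrt{km}\rceil$.*

*Proof.* Take $\beta=t/2$ and $K=4\kappa^2m/t$. Then $K\ge1$ and $32kK\le t/8$. For a unit vector $\mathbf{u}$ and $|S|=k$, Cauchy–Schwarz and (8) with $H=\mathbf{u}\mathbf{u}^\top$ give

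$$\sum_{i\in S}(\mathbf{a}_i^\top\mathbf{u})^2\le k+\kappa\sqrt{km}\le\beta/8 .$$

This proves (A1). Suppose the matrix in (A2) has $d\ge1$ eigenvalues below $t/2$, and let $P$ project onto their eigenvectors. Then

$$\frac{td}{2}<\sum_{i\in T}\big(d-\mathbf{a}_i^\top P\mathbf{a}_i\big)\le\kappa\sqrt{tmd}.$$

Hence $d<K$. □

Because $\kappa$ is computable, $f_0(\hat{\mathbf{x}})-\delta$ is a certified lower bound on $f^*(k)$ that relies on no probabilistic model. If the rows form a four-wise independent family of uniform signs, the left side of (8) equals $4\sum_{j<l}H_{jl}^2$, so $\kappa\le\sqrt2$. Explicit families of this kind exist with $m=O(n^2)$ [3].

## 4 Lower Bounds

### 4.1 Comparison with the $\ell_1$ and Direct-DC approaches

The $\ell_1$ approach replaces $N_0$ by $\sum_i(f_i-\tau_i)_+$. The Direct-DC approach of [2] replaces it by $\sum_i\min\{1,(f_i-\tau_i)_+/\varepsilon\}$. The following example shows that both can fail on matrices covered by §3.

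Take a sign matrix with $n\ge3$, and let $f_i(\mathbf{x})=\mathbf{a}_i^\top\mathbf{x}$, $f_0=0$ and

$$\mathcal{X}=\{\vartheta\,(1,1,1/m,0,\dots,0):0\le\vartheta\le1\}.$$

Give threshold $0$ to the $m'$ rows beginning with $(1,-1,1)$ or $(-1,1,1)$. Give threshold $-(2+1/m)$ to one row beginning with $(-1,-1,-1)$, and threshold $3$ to all other rows. For random or four-wise independent signs, $m'$ is about $m/4$.

The first $m'$ constraints are each violated by $\vartheta/m$, and the single row by $(2+1/m)(1-\vartheta)$. Thus $\vartheta=0$ has one violation and $\vartheta=1$ has $m'$. Yet $\vartheta=1$ is the unique $\ell_1$ minimizer.

It is also a strict local minimizer of the Direct-DC objective for every $\varepsilon>0$. Indeed, decreasing $\vartheta$ by a small $h$ raises one term by more than $2h/\varepsilon$ and lowers the others by at most $h/\varepsilon$ in total. In contrast, Theorem 3.2 guarantees $N_\delta(\hat{\mathbf{x}})=O(n+\ln m)$ for random signs, however small $\delta$ is.

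### 4.2 Convex approximations

Every convex set containing $\mathcal{Z}_k$ contains $\operatorname{conv}\mathcal{Z}_k$. The next result therefore limits all convex relaxations of (2), regardless of their size.

**Proposition 4.1.** *Let $A$ be a uniformly random $m\times n$ sign matrix, let $f_i(\mathbf{x})=\mathbf{a}_i^\top\mathbf{x}$, and let $\mathcal{X}$ be the unit ball. Suppose $D=\lfloor\frac12\log_2(m/k)\rfloor$ satisfies $1\le D\le n$. With probability at least $1-4D/\sqrt m$, there are thresholds for which a point of $\operatorname{conv}\mathcal{Z}_k$ violates $\max\{\operatorname{rank}A,\ kD\}$ constraints.*

*Proof.* Fix a basis $\mathbf{b}_1,\dots,\mathbf{b}_D$ of $\mathbb{R}^D$ consisting of sign vectors. The number of rows beginning with $\mathbf{b}_j$ is binomial with mean at least $\sqrt{mk}\ge2k$. By Chebyshev's inequality, it is at least $k$ except with probability $4/\sqrt m$.

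Select $k$ such rows for each $j$ and give them threshold $0$. Give the remaining rows threshold $\sqrt n$. Let $\mathbf{x}_1,\dots,\mathbf{x}_D$ be the dual basis, padded with zeros and scaled into $\mathcal{X}$. Each $\mathbf{x}_j$ violates $k$ constraints, while their average violates $kD$.

The same construction with a maximal set of linearly independent rows, each used once, gives $\operatorname{rank}A$. □

### 4.3 Arbitrary algorithms

A hidden-set argument shows that the dependence on $\rho$ is nearly optimal for all methods.

**Proposition 4.2.** *Let $A$ be any $m\times n$ sign matrix. Let $d\in[4,n]$ be an even divisor of $m$, and put $\rho=2\sqrt d$ and $\delta=1/d$. Consider a randomized algorithm that makes at most $Q$ separation queries, and suppose $q=\lceil\log_2(3Q+3)\rceil\le d$. Put $k=qm/d$.*

*There is a linear instance, with rows within distance $\rho$ of those of $A$ and with $\mathcal{Z}_k\ne\emptyset$, on which the algorithm finds a point $\hat{\mathbf{x}}\in\mathcal{X}$ with $N_\delta(\hat{\mathbf{x}})\le k\rho^2/(8q)$ with probability at most $1/3$.*

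*Proof.* Overwrite the first $d$ entries of each row by a standard basis vector, using each basis vector $m/d$ times. Each row moves by at most $\sqrt d+1\le\rho$. Set all thresholds to zero, and fix the last $n-d$ variables at zero. For $S\subseteq[d]$ of size $q$, let

$$\mathcal{X}_S=\Big\{\mathbf{x}\in[0,1]^d:\ \sum_{j\in J}x_j\ge1\ \text{ whenever }|J|=d/2\text{ and }J\cap S\ne\emptyset\Big\}.$$

This set contains $[\frac12,1]^d$. It also contains the indicator vector of $S$, which has $k$ violations. Its oracle checks the bounds and then the sets $J$ in a fixed order, and returns the first violated inequality.

Fix the random choices of the algorithm. Run it against the reference oracle that imposes the inequalities for *all* $J$ of size $d/2$. This run receives at most $Q$ sets $J$. If its output lies in the cube and has $N_\delta\le k\rho^2/(8q)=m/2$, then $d/2$ coordinates of the output are at most $\delta$. They form one further set $J$ whose inequality is violated.

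Now choose $S$ uniformly. It misses a given $J$ with probability at most $2^{-q}$. So with probability at least $1-(Q+1)2^{-q}\ge2/3$, it meets all these sets. In that event, the run on $\mathcal{X}_S$ equals the reference run and fails. Averaging over the random choices of the algorithm yields the required $S$. □

For Gaussian matrices, we relate the logarithm to the detection of a planted sparse vector. Fix $0<\nu<1$ and a random variable $\zeta$ with mean $0$, variance $1$ and $|\zeta|\le2$. One observes $s=\lceil n^{2-\nu}\rceil$ vectors in $\mathbb{R}^n$ from one of two distributions.

- *Null:* the vectors are independent and standard Gaussian.
- *Planted:* a uniform unit vector $\mathbf{u}$ is drawn. Given $\mathbf{u}$, the vectors are independent and standard Gaussian on $\mathbf{u}^\perp$. Each has an independent component along $\mathbf{u}$, which equals $\zeta\sqrt{\ln n}$ with probability $1/\ln n$ and is zero otherwise.

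When $\zeta$ is continuous, known efficient tests need about $n^2$ vectors, up to logarithms. Mao and Wein [16] prove a matching lower bound for low-degree tests in the variant with Gaussian $\zeta$. The next statement is a reduction, and we do not prove that the detection problem is hard.

**Proposition 4.3.** *Let $m=sn^7$, $k=\lceil2s/\ln n\rceil$, $\delta=n^{-2}$, $f_i(\mathbf{x})=|\mathbf{a}_i^\top\mathbf{x}|$ and $\mathcal{X}=\{\mathbf{x}:\|\mathbf{x}\|\le1,\ x_1\ge1/n\}$. Suppose a polynomial-time algorithm has the following property with probability at least $2/3$ over a standard Gaussian matrix: for all thresholds with $\mathcal{Z}_k\ne\emptyset$, it returns $\hat{\mathbf{x}}\in\mathcal{X}$ with $N_\delta(\hat{\mathbf{x}})\le\frac1{30}k\ln(m/k)$.*

*Then a polynomial-time test accepts the planted distribution with probability at least $2/3-o(1)$ and the null distribution with probability $o(1)$.*

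*Proof.* Put $\sigma=n^{-2}$. Replace each observed vector $\mathbf{a}$ by $\sqrt{1-\sigma^2}\,\mathbf{a}+\sigma\mathbf{g}$, with fresh standard Gaussian noise $\mathbf{g}$. Place it at a uniform position in its own block of $n^7$ rows, and fill the rest of the block with standard Gaussian rows. Give the $s$ inserted rows threshold $\sigma\ln n$. Give every other row its own norm as threshold. Run the algorithm, and accept if it returns a point of $\mathcal{X}$ with $N_\delta\le s/2$.

Under the null distribution, the inserted rows are standard Gaussian. Slabs have VC dimension $O(n)$, and $s/n\to\infty$. By uniform convergence, with probability $1-o(1)$, every $\mathbf{x}\ne0$ has $|\mathbf{a}_i^\top\mathbf{x}|>\|\mathbf{x}\|/10$ for more than half of them. On $\mathcal{X}$ we have $\|\mathbf{x}\|/10>\sigma\ln n+\delta$ for large $n$, so the test rejects.

Under the planted distribution, with probability $1-o(1)$, one of $\pm\mathbf{u}$ lies in $\mathcal{X}$ and violates at most $k$ constraints. It remains to show that the whole matrix is nearly Gaussian.

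Condition on $\mathbf{u}$. If an observed component along $\mathbf{u}$ equals $z$, the inserted row has density at most $\sigma^{-1}e^{z^2/2}\le n^4$ relative to the standard Gaussian. The $\chi^2$-divergence of a block from a Gaussian block is therefore at most $n^4/n^7$. For the whole matrix it is at most $(1+n^{-3})^s-1=o(1)$. Hence the algorithm's property holds with probability at least $2/3-o(1)$. Since $k\ln(m/k)=(14+o(1))s$, the test then accepts. □

## 5 Conclusions

Under a spectral condition on the constraint gradients, the CMP admits a global approximation guarantee in polynomial time. The guarantee is uniform over objectives, hard constraints and thresholds, and it covers nonlinear constraints, discrete matrices and deterministic data. For sub-Gaussian data, §4 gives a lower bound for each term of $n+k\rho^2+k\ln(em/k)$, either against convex relaxations or against all oracle algorithms.

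The bounds are informative only when the soft constraints substantially outnumber the variables, and the algorithm counts violations beyond a tolerance $\delta$. We have not optimized constants or run experiments. Whether the dose matrices that motivate [2] satisfy the condition with useful parameters remains open, as does the optimal logarithmic factor for log-concave rows.
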